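# SEPARATORS AND THE QUALITY OF NESTEROV'S SEMIDEFINITE BOUND FOR QUADRATIC MAXIMIZATION OVER THE $\ell_1$ BALL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the off-diagonal nonzeros of a symmetric matrix lie on the edges of a graph $G$ with $n\ge2$ vertices. We show that Nesterov's bound on the maximum of its quadratic form over the $\ell_1$ ball is accurate within a factor $\operatorname{td}(G)$, the treedepth of $G$. Conversely, the worst-case factor on $G$ is at least of order $\operatorname{td}(G)^2/(n\log^4 n)$. On a hereditary class of graphs, the bound therefore beats the trivial factor $n$ by a power of $n$ exactly when the class has strongly sublinear separators. The worst-case factor is $\Theta(\sqrt n)$ for planar graphs and $\Theta(w\log(2n/w))$ for graphs of treewidth at most $w$, where $2\le w<n$.

**Keywords.** Non-convex quadratic optimization, $\ell_1$ constraint, semidefinite relaxation, treedepth, graph minors.

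## 1. Introduction

A semidefinite relaxation is most useful when one knows how far its value can lie from the optimum. For quadratic maximization over the cube, Alon, Makarychev, Makarychev and Naor [1] related this gap to the graph of nonzero entries of the matrix. We take up the same question for

$$[QPL1]\qquad v_*:=\max\{x^TQx:\ \|x\|_1\le1,\ x\in\mathbb R^n\}$$

and for the bound of Nesterov [15],

$$v_N:=\max\{\langle Q,X\rangle:\ 0\preceq X\preceq \operatorname{Diag}(v),\ e^Tv\le1\}.$$

Pinar and Teboulle [16, Prop. 2] proved that $v_*\le v_N\le\lambda_{\max}(Q)$ for indefinite $Q$, and asked about the quality of such bounds. Their inequalities give $v_N\le nv_*$, which is the guarantee that $\lambda_{\max}(Q)$ already has.

We replace $n$ by the treedepth of the graph of $Q$, and more generally by a depth parameter that also covers dense matrices with off-diagonal blocks of low rank. The proof constructs a feasible point. We then prove lower bounds for every graph. They identify the hereditary classes on which $v_N$ gains a power of $n$, and they give the exact worst-case order for planar graphs and for each treewidth $w\ge2$. For matrices without structure we only lower the factor from $n$ to $(n+1)/2$; we do not obtain a sublinear guarantee there.

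Work since [16] has gone in other directions. Hsia [11] proved that [QPL1] is NP-hard and that the non-convex lifted bound of [16] is exact. Xia [19] disproved the exactness conjecture of [16] for $v_N$. Tighter relaxations were studied by Bomze, Frommlet and Rubey [6], by Xia, Gong and Han [20], and by Balan and Jiang [3]. Our upper bounds on $v_N/v_*$ pass to all three, while our lower bounds concern $v_N$ alone. Bandeira, Mixon and Steinerberger [4] found dense matrices on which the relaxation of [3], and hence $v_N$, errs by a factor of order at least $\sqrt n$. Bhattiprolu [5] excluded polynomial-time approximation within $2^{\log^{1-\varepsilon}n}$ unless NP has randomized quasi-polynomial algorithms. We know of no published guarantee for $v_N$ in terms of the graph of $Q$.

We use the following notation. For symmetric $A$, $\operatorname{tr}_+A$ is the sum of the positive eigenvalues. For $I\subseteq[n]=\{1,\dots,n\}$, we put $v(I)=\sum_{i\in I}v_i$, and $Q_I$ is $Q$ with all entries outside $I\times I$ set to zero. The all-ones vector is $e$, and $e_j$ is the $j$-th unit vector. The symbol $\log$ has base 2, and $c,C$ are positive absolute constants that may change between occurrences.

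## 2. The worst-case ratio and a spectral formula

For a graph $G$ on $[n]$, let $S(G)$ be the space of symmetric matrices with $Q_{ij}=0$ whenever $i\ne j$ are not adjacent. The diagonal is unrestricted. If $Q\preceq0$ then $v_*=v_N=0$, and otherwise $v_*>0$. We may thus define

$$\rho(G):=\sup\{v_N/v_*:\ Q\in S(G),\ Q\not\preceq0\}\ \ge 1.$$

**Graph parameters.** An *elimination forest* of $G$ is a rooted forest on the same vertices such that each edge of $G$ joins a vertex to one of its ancestors. Its height is the largest number of vertices on a path from a root to a leaf. The *treedepth* $\operatorname{td}(G)$ is the least such height. For every vertex set $S$,

$$\operatorname{td}(G)\le|S|+\max\{\operatorname{td}(G'):\ G'\text{ a component of }G-S\}.\tag{1}$$

We call $S$ a *balanced separator* if all components of $G-S$ have at most $n/2$ vertices. A graph of treewidth $\operatorname{tw}(G)\le w$ has one of size at most $w+1$ [18]. Iterating (1) until the components have at most $w+1$ vertices gives, for $w<n$,

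$$\operatorname{td}(G)\le(w+1)\Big(\Big\lceil\log\frac n{w+1}\Big\rceil+1\Big).\tag{2}$$

**Eliminating $X$.** For fixed weights $v$, the maximization over $X$ can be carried out explicitly.

**Lemma 1.** *With $D=\operatorname{Diag}(\sqrt{v_1},\dots,\sqrt{v_n})$, one has*
$$v_N=\max\{\operatorname{tr}_+(DQD):\ v\ge0,\ e^Tv\le1\}.$$

*Proof.* The relation $0\preceq X\preceq D^2$ holds exactly when $X=DYD$ for some $Y$ with eigenvalues in $[0,1]$. The maximum of $\langle DQD,Y\rangle$ over such $Y$ is $\operatorname{tr}_+(DQD)$. □

## 3. Generating feasible points: nested index sets

A leading eigenvector of $DQD$ yields a feasible point of [QPL1], but it accounts for only one term of $\operatorname{tr}_+(DQD)$. We recover the other terms from principal submatrices of small weight, combining nested dissection with eigenvalue interlacing.

Let $\mathcal L$ be a family of nonempty subsets of $[n]$ that contains $[n]$, and in which any two members are nested or disjoint. The *children* of $I\in\mathcal L$ are the maximal members properly contained in $I$. They need not cover $I$. Put

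$$R_I=Q_I-\sum_{J\text{ child of }I}Q_J,$$

let $r_I$ be the number of positive eigenvalues of $R_I$, and define

$$d(Q,\mathcal L)=\max_{i\in[n]}\ \sum_{I\in\mathcal L,\ I\ni i}r_I .$$

**Proposition 1.** *Let $v\ge0$ with $e^Tv\le1$. One leading-eigenvector computation for each member of $\mathcal L$ gives a point $x$ with $\|x\|_1\le1$, $x^TQx\ge0$ and*

$$\operatorname{tr}_+(DQD)\le\Big(\sum_{I\in\mathcal L}r_I\,v(I)\Big)\,x^TQx.\tag{3}$$

*In particular, $v_*\le v_N\le d(Q,\mathcal L)\,v_*$.*

*Proof.* If $DQD\preceq0$, take $x=0$. Otherwise let

$$\gamma=\max\{\lambda_{\max}(DQ_ID)/v(I):\ I\in\mathcal L,\ v(I)>0\}>0 .$$

Choose a maximizing $I$ and a unit leading eigenvector $z$ of $DQ_ID$. This vector is supported in $I$. The point $x=Dz/\sqrt{v(I)}$ has $x^TQx=\gamma$, and $\|x\|_1\le1$ by the Cauchy–Schwarz inequality.

Fix $t>0$. Call $I\in\mathcal L$ heavy if $v(I)>t$, and light otherwise. Every member containing a heavy member is heavy, so the definition of $R_I$ telescopes to

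$$DQD=\sum_{I\text{ heavy}}DR_ID+\sum_{J\text{ maximal light}}DQ_JD .$$

The sets in the second sum are disjoint, so that sum has no eigenvalue above $\gamma t$. The form $DR_ID$ is nonpositive on a subspace of codimension at most $r_I$. Intersecting these subspaces and applying the Courant–Fischer theorem gives

$$\#\{j:\ \lambda_j(DQD)>\gamma t\}\le\sum_{I:\ v(I)>t}r_I .$$

Integrate over $t>0$. The left side gives $\operatorname{tr}_+(DQD)/\gamma$ and the right side gives $\sum_Ir_Iv(I)$, which proves (3).

Finally, $\sum_Ir_Iv(I)=\sum_iv_i\sum_{I\ni i}r_I\le d(Q,\mathcal L)$, so Lemma 1 gives the last assertion. □

**Corollary 1.**

*(a) For every graph $G$, $\rho(G)\le\operatorname{td}(G)$.*

*(b) If each submatrix $(Q_{ij})_{i\le k<j}$, $1\le k<n$, has rank at most $r$, then $v_N\le(1+r\lceil\log n\rceil)\,v_*$.*

*(c) For every symmetric $Q$, $v_N\le\frac{n+1}2\,v_*$.*

*Proof.* (a) Take an elimination forest of least height. Let $\mathcal L$ consist of $[n]$ and the sets $T_u$ formed by a vertex $u$ and its descendants. No edge joins the subtrees of two different children of $u$, so $R_{T_u}$ is supported in row and column $u$. Its form vanishes on the hyperplane $x_u=0$, whence $r_{T_u}\le1$. If there are several roots, then $R_{[n]}=0$. Each index lies in at most $\operatorname{td}(G)$ of the sets $T_u$.

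(b) Bisect $[n]$ repeatedly into intervals, down to singletons. A singleton has $r_I\le1$. For any other interval, the nonzero part of $R_I$ has the form $\begin{pmatrix}0&B\\B^T&0\end{pmatrix}$, so $r_I=\operatorname{rank}B\le r$.

(c) Take an optimal $v$, ordered so that $v_1\ge\dots\ge v_n$, and use the sets $\{j,\dots,n\}$. As in (a), each has $r_I\le1$. Moreover $\sum_Iv(I)=\sum_jjv_j\le(n+1)/2$ by Chebyshev's sum inequality. □

## 4. Deriving lower bounds using auxiliary variables

### 4.1. Linear equations on a graph

A large negative penalty confines the maximization to a subspace, as in [5, Remark 1.1]. Rescaling a variable makes its share of the $\ell_1$ norm negligible. Together, these two operations let a sparse matrix imitate a dense one.

Call a subspace $F\subseteq\mathbb R^n$ *local* for $G$ if it is defined by equations $a_k^Ty=0$ in which each $a_k$ is supported on a clique of $G$. We write $y_T$ for the restriction of $y$ to $T$.

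**Lemma 2.** *Let $F$ be local for $G$, and let $B\in S(G)$, $T\subseteq[n]$ and $\alpha>0$. Assume that*

*(i) $y^TBy\le\alpha\|y_T\|_1^2$ for all $y\in F$;*

*(ii) $y^1,\dots,y^q\in F$ satisfy $\sum_jy^j_T(y^j_T)^T\preceq\operatorname{Diag}(v)$ for some $v\in\mathbb R^T$ with $e^Tv\le1$.*

*Then $\rho(G)\ge\beta/\alpha$, where $\beta=\sum_j(y^j)^TBy^j$.*

*Proof.* Let $\Lambda$ be diagonal, with entries 1 on $T$ and $\delta>0$ elsewhere. For $M>0$ put

$$Q=\Lambda^{-1}\Big(B-M\sum_ka_ka_k^T\Big)\Lambda^{-1}\in S(G),\qquad X=\sum_j\Lambda y^j(\Lambda y^j)^T .$$

Then $\langle Q,X\rangle=\beta$. Given $\varepsilon>0$, condition (ii) lets us fix $\delta$ so small that $X\preceq\operatorname{Diag}(v+\varepsilon e)$, where $v$ is extended by zeros. Thus $v_N\ge\beta/(1+n\varepsilon)$ for every $M$.

Now let $M\to\infty$, and let $x_M$ solve [QPL1]. Since $v_*\ge0$ and the ball is bounded, $\sum_k(a_k^T\Lambda^{-1}x_M)^2=O(1/M)$. Every limit point $x$ therefore has $y=\Lambda^{-1}x\in F$ and $\|y_T\|_1\le1$. Dropping the penalty and using (i) gives $\limsup_{M\to\infty} v_*\le\alpha$. Hence $\beta/(1+n\varepsilon)\le\rho(G)\alpha$ for every $\varepsilon>0$. □

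We shall use the following special case twice. Suppose that $E=\{y_T:y\in F\}$ has dimension at least $|T|/2$, and that $\|x\|_1\ge\kappa\|x\|_2$ on $E$. Take $y^TBy=\|y_T\|_2^2$, and choose the $y^j$ so that the vectors $\sqrt{|T|}\,y^j_T$ form an orthonormal basis of $E$. With $v=e/|T|$ and $\alpha=\kappa^{-2}$ we get

$$\rho(G)\ge\kappa^2/2.\tag{4}$$

Lemma 2 also shows that $\rho$ is monotone under minors, like the spectral parameters of Colin de Verdière [8]. Minors are used in a similar way in [9] to transfer hard optimization instances.

**Lemma 3.** *If $H$ is a minor of $G$, then $\rho(H)\le\rho(G)$.*

*Proof.* Choose disjoint connected sets $V_h$ in $G$, one for each vertex $h$ of $H$, with an edge between $V_h$ and $V_{h'}$ whenever $hh'$ is an edge of $H$. The vectors that are constant on each $V_h$ and zero elsewhere form a local subspace $F$. Let $T$ contain one vertex of each $V_h$.

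Take $Q\in S(H)$ with $Q\not\preceq0$. Place each $Q_{hh}$ at the chosen vertex of $V_h$, and each nonzero $Q_{hh'}$ on one edge between $V_h$ and $V_{h'}$. This gives $B\in S(G)$ with $y^TBy=y_T^TQy_T$ on $F$. Apply Lemma 2 with $\alpha=v_*(Q)$, taking for the $y^j_T$ the vectors in a rank-one decomposition of an optimal $X$. Then $\beta=v_N(Q)$. □

Our examples rest on two published facts, in which $c_0,c_1>0$ are absolute constants.

**(K)** (Kashin [12].) For each $m\ge1$ there is a subspace of $\mathbb R^m$ of dimension $\lceil m/2\rceil$ on which $\|x\|_1\ge c_0\sqrt m\,\|x\|_2$.

**(W)** (Guédon, Mendelson, Pajor and Tomczak-Jaegermann [10], in a weakened form.) For each $r\ge1$, one can select at least half of the columns of the Walsh matrix $((-1)^{a\cdot b})_{a,b\in\{0,1\}^r}$ so that $\|x\|_1\ge c_1r^{-1}2^{r/2}\|x\|_2$ on their span.

### 4.2. Grids

A subspace in general position can be described by three-term equations on a triangular lattice. The construction below is a form of Neville elimination. The same lattice carries matrices of large corank in [8].

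**Proposition 2.** *If $G$ has the $g\times g$ grid as a minor, then $\rho(G)\ge cg$.*

*Proof.* Since $\rho\ge1$, we may assume $g\ge4$. Let $s=\lfloor g/4\rfloor$ and $m=2s$. A small generic perturbation of the subspace in (K) gives an $s$-dimensional $E\subset\mathbb R^m$ on which $\|x\|_1\ge\frac12c_0\sqrt m\|x\|_2$, and whose nonzero vectors all have more than $s$ nonzero entries.

For $t=0,\dots,s$ we construct a subspace $E_t\subseteq\mathbb R^{m-t}$ and an injective linear map $\Phi_t:\mathbb R^{m-t}\to\mathbb R^m$. They will satisfy $\Phi_tE_t=E$, and $\Phi_te_j$ will be supported in $\{j,\dots,j+t\}$. Start with $E_0=E$ and the identity map.

Let $t<s$. No $e_j$ belongs to $E_t$, because $\Phi_te_j$ is nonzero and has at most $s$ nonzero entries. So no coordinate vanishes identically on $E_t^\perp$, and some $b\in E_t^\perp$ has all entries nonzero. Define $\Psi_t:\mathbb R^{m-t-1}\to\mathbb R^{m-t}$ by

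$$(\Psi_ty)_j=(y_j-y_{j-1})/b_j,\qquad\text{with } y_0=y_{m-t}=0 .$$

This map is a bijection onto $b^\perp\supseteq E_t$, and $\Psi_te_j$ is supported in $\{j,j+1\}$. Thus $E_{t+1}=\Psi_t^{-1}E_t$ and $\Phi_{t+1}=\Phi_t\Psi_t$ have the required properties.

By dimension, $E_s=\mathbb R^s$. Hence $E$ is the projection onto $y^0$ of the solution space of

$$y^t=\Psi_ty^{t+1},\qquad 0\le t<s.$$

Let $P$ be the graph on the pairs $(t,j)$ with $0\le t\le s$ and $1\le j\le m-t$, in which $(t,j)$ is joined to those of $(t,j+1)$, $(t+1,j-1)$ and $(t+1,j)$ that exist. The solution space is local for $P$, so (4) gives $\rho(P)\ge c_0^2m/8$.

Finally, represent $(t,j)$ by the two vertices in row $t+1$ and columns $2j+t-1$, $2j+t$ of the $2m\times2m$ grid. These pairs are disjoint, and adjacent vertices of $P$ receive adjacent pairs. As $2m\le g$, the graph $P$ is a minor of $G$, and Lemma 3 applies. □

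### 4.3. Exact order for given treewidth

The logarithm in (2) cannot be dropped from our guarantee, and it multiplies the factor $w$. To show this we combine (K) with a kernel related to triangular truncation, whose logarithmic growth is classical [14].

**Proposition 3.** *For $2\le w<n$,*

$$c\,w\log\frac{2n}w\ \le\ \max\{\rho(G):\ G\text{ has }n\text{ vertices},\ \operatorname{tw}(G)\le w\}\ \le\ C\,w\log\frac{2n}w .$$

*For $w=2$ the lower bound holds on outerplanar graphs.*

*Proof.* The upper bound follows from (2) and Corollary 1(a).

For the lower bound, let $m=\lfloor(w+1)/3\rfloor$, let $L$ be the largest odd integer with $2mL\le n$, and take $E\subseteq\mathbb R^m$ from (K). Use variables $z_t,u_t\in\mathbb R^m$ for $1\le t\le L$, and define $F$ by

$$z_t\in E,\qquad z_t=u_t-u_{t+1},\qquad\text{where } u_{L+1}=0.$$

Let $G$ have a clique on the coordinates of each $z_t$, and on each set $\{z_{t,i},u_{t,i},u_{t+1,i}\}$, the last element being omitted when $t=L$. Add isolated vertices to reach $n$, and set their variables to zero. Then $F$ is local for $G$. The bags formed by the coordinates of $z_t,u_t,u_{t+1}$ show that $\operatorname{tw}(G)\le3m-1\le w$. For $m=1$ the graph consists of a chain of triangles, a pendant edge and isolated vertices, so it is outerplanar.

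Let $T$ index the coordinates of $z=(z_1,\dots,z_L)$. Put $\sigma_t=(-1)^{t-1}$, and let $B$ be the diagonal matrix of the form $\sum_t\sigma_t\|u_t\|_2^2$. On $F$ we have $u_t=\sum_{a\ge t}z_a$, so this form equals

$$\sum_{a,b}K_{ab}\,z_a^Tz_b,\qquad K_{ab}=\sum_{t\le\min(a,b)}\sigma_t\in\{0,1\}.$$

It is at most $(\sum_a\|z_a\|_2)^2\le\|z\|_1^2/(c_0^2m)$. Thus (i) of Lemma 2 holds with $\alpha=1/(c_0^2m)$.

For (ii), use the vectors $z=(p\otimes f)/\sqrt{mL}$. Here $p$ runs over orthonormal eigenvectors for all the positive eigenvalues of $K$, and $f$ runs over an orthonormal basis of $E$. Condition (ii) holds with $v=e/(mL)$, and

$$\beta=\frac{\dim E}{mL}\operatorname{tr}_+K\ge\frac{\operatorname{tr}_+K}{2L}.$$

It remains to estimate $\operatorname{tr}_+K$. We have $K=U^T\operatorname{Diag}(\sigma)U$, where $U$ has ones on and above the diagonal and zeros below. Hence $K^{-1}$ is tridiagonal, with off-diagonal entries $\pm1$ and diagonal $(0,\dots,0,1)$. Conjugation by a diagonal sign matrix makes those off-diagonal entries equal to 1.

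For $0<\theta<\pi$, the resulting matrix has the eigenvector $(\sin t\theta)_{t=1}^L$ with eigenvalue $2\cos\theta$, provided that $\sin(L+1)\theta=\sin L\theta$. This condition holds for

$$\theta_i=\frac{(L-2i)\pi}{2L+1},\qquad 0\le i\le\frac{L-1}2,$$

and these angles satisfy $0<2\cos\theta_i\le\pi-2\theta_i=\pi(4i+1)/(2L+1)$. Therefore

$$\operatorname{tr}_+K\ge\frac{2L+1}\pi\sum_{i=0}^{(L-1)/2}\frac1{4i+1}\ge\frac{L\ln(2L+3)}{2\pi}.$$

Lemma 2 now gives $\rho(G)\ge c_0^2m\ln(2L+3)/(4\pi)$. To finish, note that $m\ge w/5$ and $2L+3>n/m-1\ge2n/(w+1)\ge2$. □

### 4.4. Arbitrary graphs

An $n$-vertex graph has no grid minor of side greater than $\sqrt n$, so Proposition 2 cannot produce ratios close to $n$. For these we use the fast Walsh transform, which describes a nearly Euclidean subspace with few variables.

**Proposition 4.** *Every graph $G$ with $n\ge2$ vertices has a balanced separator of size at most $C\sqrt{n\rho(G)}\,\log^2n$, and*

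$$c\,\frac{\operatorname{td}(G)^2}{n\log^4n}\ \le\ \rho(G)\ \le\ \operatorname{td}(G).$$

*Proof.* The upper bound on $\rho(G)$ is Corollary 1(a).

For $r\ge1$, take variables $y^t_a$ with $0\le t\le r$ and $a\in\{0,1\}^r$. Require $y^0_a=0$ unless column $a$ is selected in (W). For $t\ge1$ require

$$y^t_a=y^{t-1}_{a'}+(-1)^{a_t}y^{t-1}_{a''},$$

where $a'$ and $a''$ are $a$ with its $t$-th bit set to 0 and to 1. Then $y^r$ is the Walsh transform of $y^0$, so it ranges over the span in (W).

Let $H_r$ be the graph joining two variables when they occur in a common equation. It has $N=(r+1)2^r$ vertices. Each vertex has at most two neighbors in the previous level, two in the next and one in its own, so all degrees are at most 5. By (4),

$$\rho(H_r)\ge c_1^2\,2^r/(2r^2).$$

Let $r$ be least with $2^r\ge A\rho(G)\log^2n$, where $A\ge2$ is a constant. Since $\rho(G)\le n$, we have $2^r\le2An^3$, so $r\le(\log(2A)+3)\log n$. Hence

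$$\rho(H_r)\ge\frac{c_1^2A}{2(\log(2A)+3)^2}\,\rho(G)>\rho(G)$$

once $A$ is fixed large enough. By Lemma 3, $H_r$ is not a minor of $G$ or of any subgraph of $G$. Also $N\le C\rho(G)\log^3n$.

Lemma 4 in the appendix gives every subgraph with $n'\ge2$ vertices a balanced separator of size at most $17\sqrt{Nn'\log n}$. This proves the first assertion. Iterating (1), we also get

$$\operatorname{td}(G)\le1+17\sum_{i\ge0}\sqrt{Nn2^{-i}\log n}\le C\sqrt{n\rho(G)}\,\log^2n. \qquad\square$$

These estimates determine the behavior of $v_N$ on classes of graphs. Recall that a class is *hereditary* if it is closed under induced subgraphs. It has *strongly sublinear separators* if, for some $\delta\in(0,1)$, its $n$-vertex members have balanced separators of size $O(n^{1-\delta})$.

**Corollary 2.** *Let $\mathcal C$ be a hereditary class, and let $\rho_n$ be the maximum of $\rho(G)$ over its members with at most $n$ vertices. The implied constants below may depend on $\mathcal C$.*

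*(a) $\rho_n=O(n^{1-\delta})$ for some $\delta>0$ if and only if $\mathcal C$ has strongly sublinear separators.*

*(b) $\rho_n$ is at most polylogarithmic in $n$ if and only if the same holds for the treewidth of the $n$-vertex members of $\mathcal C$.*

*(c) Suppose that $\mathcal C$ is closed under minors and omits some graph. If it contains all planar graphs, then $\rho_n=\Theta(\sqrt n)$. Otherwise $\rho_n=O(\log n)$, and this order is attained if $\mathcal C$ contains all outerplanar graphs.*

*Proof.* (a) Strongly sublinear separators give $\operatorname{td}(G)=O(n^{1-\delta})$ by (1), and Corollary 1(a) applies. The converse follows from the first assertion of Proposition 4.

(b) Chuzhoy and Tan [7] proved that, for some function $f(g)=O(g^9\operatorname{polylog}g)$, treewidth at least $f(g)$ forces a $g\times g$ grid minor. With Proposition 2, Corollary 1(a) and (2), this yields

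$$c\operatorname{tw}(G)^{1/10}\le\rho(G)\le(\operatorname{tw}(G)+1)(\log n+2).$$

(c) Graphs excluding a fixed minor have balanced separators of size $O(\sqrt n)$ [2], so $\rho_n=O(\sqrt n)$ as in (a). If $\mathcal C$ contains all planar graphs, then the grids give the matching lower bound by Proposition 2.

If $\mathcal C$ omits a planar graph, it omits a grid, since every planar graph is a minor of one. Its treewidth is then bounded [7], and (2) gives $\rho_n=O(\log n)$. The last claim follows from Proposition 3. □

Two questions are left unanswered by our estimates.

**Problem 1.** Is $\rho(G)\ge\operatorname{tw}(G)/\operatorname{polylog}n$ for every graph? This would determine $\rho(G)$ up to logarithmic factors in all cases.

**Problem 2.** Is $\rho$ bounded on forests? We have only $O(\log n)$ there, since the examples of Proposition 3 have treewidth at least two once $L\ge3$.

## 5. Appendix: separators and minors

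The argument below is that of Plotkin, Rao and Smith [17], with a sparse graph in place of a clique. Krivelevich and Nenadov used such a variant to find minors in expanders; see [13]. We include it to obtain the dependence on $N$ needed above.

**Lemma 4.** *Let $H$ have $N\ge1$ vertices and maximum degree at most 5. A graph $G$ with $n\ge2$ vertices and no $H$ minor has a balanced separator of size at most $17\sqrt{Nn\log n}$.*

*Proof.* Put $\ell=\sqrt{n/(N\log n)}$. If $\ell<1$, the whole vertex set is small enough. So assume that $\ell\ge1$ and that $G$ has a component with more than $n/2$ vertices.

We maintain disjoint vertex sets $U$, $S$ and $V_h$ for $h\in P$, where $P\subseteq V(H)$, with the following properties:

1. The set $U$ is connected, $|U|>n/2$, and every neighbor of $U$ outside $U$ lies in $S\cup\bigcup_{h\in P}V_h$.
2. Each $V_h$ is connected, has a neighbor in $U$, and has at most $16\ell\log n$ vertices.
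3. The sets $V_h$ and $V_{h'}$ are adjacent whenever $h,h'\in P$ are adjacent in $H$.
4. $|S|\le(n-|U|)/\ell$.

Initially $U$ is the large component and $S=P=\emptyset$.

In each step, form breadth-first layers $L_0,\dots,L_k$ of $G[U]$ from any root. Let $a_i$ and $b_i$ be the numbers of vertices in the layers before and after $L_i$.

*Case 1: some $1\le i<k$ has $|L_i|\le\min(a_i,b_i)/\ell$.* Move $L_i$ from $U$ to $S$. Each component of what remains of $U$ lies on one side of $L_i$, so it is smaller than the old $U$ by at least $\ell|L_i|$.

*Case 2: there is no such layer.* Then each $1\le i<k$ satisfies $a_{i+1}>(1+1/\ell)a_i$ or $b_{i-1}>(1+1/\ell)b_i$. As $(1+1/\ell)^\ell\ge2$, each alternative occurs at most $\ell\log n$ times. Thus $k\le3\ell\log n$.

Since $H$ is not a minor of $G$, there is a vertex $h\in V(H)\setminus P$. For each neighbor $h'\in P$ of $h$, take a shortest path in $G[U]$ from the root to a vertex adjacent to $V_{h'}$. Let $V_h$ consist of the root and these paths, so that $|V_h|\le1+5k\le16\ell\log n$. Add $h$ to $P$ and remove $V_h$ from $U$.

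After either case, suppose that what remains of $U$ has a component with more than $n/2$ vertices. Make this component the new $U$, and delete from $P$ every $h$ for which $V_h$ has no neighbor in it. Properties 1–4 persist and $|U|$ has decreased.

Eventually no such component exists, and we stop without deleting from $P$. At that point $Z=S\cup\bigcup_{h\in P}V_h$ is a balanced separator. Indeed, by property 1, each component of $G-Z$ lies either inside or outside the set $U$ with which the last step began. Those inside have at most $n/2$ vertices because we stopped, and fewer than $n/2$ vertices lie outside. Finally,

$$|Z|\le n/\ell+16N\ell\log n=17\sqrt{Nn\log n}.\qquad\square$$
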